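# A Counting Proof of the Sampling Theorem for Probabilistic kᵐ-anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued dataset lists the items of each individual, and a few of these items may suffice to identify their owner. Acs, Achara and Castelluccia showed that this risk can be controlled by testing a number of random itemsets that depends only on the privacy level σ. Their proof combines the Chernoff–Hoeffding inequality with a constrained optimization, a Hessian computation and the Karush–Kuhn–Tucker conditions.

In this paper, we prove their theorem from one observation: a sample with exactly one violation fails the test. As in the original argument, the dataset is fixed, the draws are independent, and the probability includes the choice of the sample. The proof covers every 0 < σ < 1 and needs only σ²/(1−σ)² draws per itemset size, which is below the original threshold. We also show that the accompanying theorem on anonymization fails when the number of repetitions is unrestricted. For uniformly distributed background knowledge, a modified algorithm attains the claimed privacy and running time, given a rule for merging items whose cost is counted separately.

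## I. INTRODUCTION

Records of visited places or purchased goods can identify people even after names are removed. The kᵐ-anonymity model [3] therefore requires that any combination of at most m items which occurs in a dataset occurs in at least k records. Checking all combinations is expensive. Acs, Achara and Castelluccia [1] relaxed the model by asking only that the combination known to the adversary has this property with probability σ.

Their main theorem [1, Theorem 1] says that, for σ ≥ 1/2, it suffices to find no violation among at least

$$\gamma=\frac{\ln(1/x)}{2}\left(1-\frac{\sigma}{1-x}\right)^{-2} \tag{1}$$

random itemsets of each size, where x > 0, x ≠ 1, solves

$$x^2+2x\sigma\ln x+(\sigma-2)x-\sigma+1=0. \tag{2}$$

Their proof estimates the frequency of violations and then optimizes the accuracy and the confidence of the estimate. Neither step is needed. Equation (2) cancels the logarithm in (1) and shows that γ > σ²/(1−σ)². At that sample size, counting the samples with a single violation is enough.

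**Contributions:**

1. We prove the sampling theorem for arbitrary background distributions and all 0 < σ < 1 (Theorem 1). The proof uses no concentration inequality, exponential estimate, optimization or auxiliary accuracy parameter. It is contained in Section IV-A and does not depend on the later sections.
2. We give a counterexample to the unrestricted form of the algorithmic theorem [1, Theorem 4] and prove a corrected version for a modified algorithm (Theorem 3). As in [1], this part assumes uniform background knowledge and a merging rule that can always act on a violation. The cost of that rule and of the error function is not counted.

## II. RELATED WORK

Terrovitis et al. [3] introduced kᵐ-anonymity. The probabilistic model, the sampling test and the strategy of merging items after a sampled violation are due to [1], which draws its samples with the Markov chain of [2]. We know of no other published proof of [1, Theorem 1].

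Tests with no observed failure are classical. They are usually analyzed through (1−p)ⁿ ≤ exp(−np), as in [4]. That estimate could also replace Hoeffding's inequality in [1] (see Remark 2), and it is numerically sharper than ours when σ is near 1. Our counting step is a form of Bernoulli's inequality, and the bound 1/(n+1) of Remark 1 is a familiar leave-one-out bound (compare [5]). We claim no novelty for these inequalities. Our contribution is the reduction of (1)–(2) to a condition under which the counting step alone proves the theorem.

The sampler of Section IV-B adapts the union-of-sets method of Karp, Luby and Madras [6]; see also [7]. The analysis of the modified algorithm is an online-to-batch conversion [8] with nested error sets. A general conversion of this kind appears in [9, Lemma 15]. The union bound of Section V-C is the standard one for simulating equivalence queries [10]. Everything we need from these ideas is proved below.

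## III. MODEL

Let 𝕀 be a finite set of items. A dataset D is a finite list of nonempty records $D_u\subseteq\mathbb I$. The support supp(s, D) of an itemset s is the number of records containing s. Let L be the largest record size, and let 1 ≤ m ≤ L. For 1 ≤ ℓ ≤ m, let $\Omega_\ell$ be the set of ℓ-itemsets that occur in some record. Such an itemset is *violating* if its support is less than k.

The adversary knows a random itemset $B_\ell\in\Omega_\ell$. Throughout, 0 < σ < 1 and **α = 1 − σ**.

**Definition 1 (σ-kᵐ-anonymity [1]).** D is σ-kᵐ-anonymous if $\Pr[B_\ell\text{ is violating}]\le\alpha$ for every 1 ≤ ℓ ≤ m.

For each ℓ, the *sampling test* draws a predetermined number $n_\ell$ of independent itemsets from the distribution of $B_\ell$. These draws are independent of the adversary's itemset. The test *accepts* D if none of them is violating. Conditions 1, 2 and 3 of [1, Theorem 1] say, respectively, that the samples are drawn in this way, that the test accepts, and that $n_\ell\ge\gamma$.

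The conclusion of that theorem, anonymity with probability at least σ, has to include the randomness of the sample, as it does in the proof in [1]. No sample size gives such a guarantee conditionally on acceptance.

**Example 1.** Let D = ({1,2}, {1,3}), k = 2 and m = 1, and let $B_1$ be uniform. The test accepts with probability $3^{-n_1}>0$. Whatever the test does, the adversary's itemset is violating with probability 2/3.

The guarantee can instead be read in two ways. It can bound the chance of accepting a dataset that fails Definition 1, or the chance that a dataset is accepted and then successfully attacked. We prove both.

## IV. SAMPLING FOR ANONYMITY

### A. Sufficient requirement of σ-kᵐ-anonymity

**Theorem 1.** Fix D, any distributions of $B_1,\dots,B_m$, and 0 < σ < 1. Suppose that every $n_\ell$ is at least γ, or merely at least σ²/(1−σ)². Then:

(a) if D is not σ-kᵐ-anonymous, the test rejects it with probability at least σ;

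(b) for each ℓ, the probability that the test accepts D and $B_\ell$ is violating is at most 1 − σ.

*Proof:* We first check that γ > σ²/α². Equation (2) can be written as

$$(1-x)(\alpha-x)=2\sigma x\ln(1/x).$$

Since 1 − x and ln(1/x) have the same sign, we get x < α, that is, 1 − x > σ. Substituting for the logarithm in (1) and using 4x(α−x) ≤ α² gives

$$\gamma=\frac{(1-x)^3}{4\sigma x(\alpha-x)}>\frac{\sigma^2}{\alpha^2}.$$

Now fix ℓ and write $n=n_\ell$. Let p be the probability that one draw is violating, and let a = (1−p)ⁿ be the probability that none of the n draws is. A sample with exactly one violation fails the test, so $np(1-p)^{n-1}\le 1-a$. Multiplying by 1 − p,

$$n\,p\,a\le(1-p)(1-a). \tag{3}$$

If both p and a exceeded α, then (3) would give nα² < σ², contrary to the hypothesis. Hence min(p, a) ≤ α.

The test accepts with probability at most a. Choosing an ℓ with p > α proves (a). The event in (b) has probability at most pa ≤ α. ∎

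The following remarks are not needed for the theorem.

**Remark 1.** Inequality (3) gives (n+1)pa ≤ (1−p)(1−a) + pa ≤ 1. Thus (b) already holds when $n_\ell\ge\sigma/(1-\sigma)$.

**Remark 2.** The proof in [1] passes through an intermediate bound: for σ ≥ 1/2, n ≥ γ and ε = 1 − σ/(1−x), a violation probability p ≥ ε implies a ≤ x. This too can be recovered without Hoeffding's inequality. From 0 < x < α we get 0 < ε < α ≤ 1/2, and so $a\le e^{-n\varepsilon}\le e^{-2n\varepsilon^2}\le x$.

### B. Uniform sampling of ℓ-itemsets

The rest of the paper concerns the algorithm. From now on, as in [1], $B_\ell$ is uniform on $\Omega_\ell$. The cost of O(ℓ|D|) per sample used in [1] assumes that a constant fraction of the ℓ-itemsets of the largest record are unique. The following sampler needs no such assumption.

We count array accesses and draws of uniform integers as single steps. In O(|D||𝕀|) steps, we store each record as an array and build the record–item incidence matrix.

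**Algorithm 1: Sampler 𝒰(D, ℓ).** Repeat the following *trial* until an itemset is returned.

1. Choose a record u and an ℓ-subset J of {1, …, L}, uniformly and independently.
2. If max J > $|D_u|$, end the trial. Otherwise *propose* the set s of items of $D_u$ at the positions J.
3. *Inspect* the records of D in uniformly random order until one containing s is found. If that record is u, return s.

**Theorem 2.** The output of 𝒰 is uniform on $\Omega_\ell$. The expected numbers of trials and of inspections are each at most |D|. Each inspection takes O(ℓ) steps, as does the remaining work of each trial.

*Proof:* Put $c=1/\big(|D|\binom L\ell\big)$. In one trial, an itemset of support d is proposed with probability dc and is then returned with probability 1/d. So every element of $\Omega_\ell$ is returned with the same probability c. The expected number of trials is $1/(c|\Omega_\ell|)$, which is at most |D| because $|\Omega_\ell|\ge\binom L\ell$.

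Given a proposal of support d, each inspection ends the search with conditional probability at least d/|D|. The search therefore makes at most |D|/d inspections on average. Summing over proposals, a trial makes at most $c|D||\Omega_\ell|$ inspections on average. Whether a trial takes place depends only on earlier trials, so we may multiply by the expected number of trials. This gives at most |D| inspections.

Finally, J and the inspection order are generated one element at a time by Fisher–Yates swaps, on arrays that need no resetting. An inspection reads at most ℓ matrix entries. ∎

## V. ANONYMIZATION ALGORITHM

A *generalization* R is a partition of 𝕀. We write R(s) and R(D) for the results of replacing each item by its block. An itemset $s\in\Omega_\ell$ *violates* R if supp(R(s), R(D)) < k. Let

$$p_\ell(R)=\Pr[B_\ell\text{ violates }R].$$

As in [1], the adversary knows original items, so R(D) is σ-kᵐ-anonymous when $p_\ell(R)\le\alpha$ for all ℓ. The inclusion $R(s)\subseteq R(D_u)$ survives the merging of blocks. Hence *merging never increases* $p_\ell$.

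We assume a rule Merge(R, s) which, whenever s violates R, replaces R by a strictly coarser allowed partition and reports the blocks it joined. In [1], this is the allowed neighboring partition of least error. The constraints and the error function are arbitrary, so we follow [1] in leaving Merge and error evaluations out of the step count.

### A. Operation

The algorithm of [1] waits for a long run of non-violating samples. Ours fixes the number of samples in advance.

**Algorithm 2: Anonymization 𝒢(R).** Let n = ⌈8|𝕀|/α⌉ and h = ⌈log₂(2/α)⌉. Perform the following *pass* h times, and then return R.

1. For each ℓ = 1, …, m, repeat n times: draw s with 𝒰(D, ℓ), and call Merge(R, s) if s violates R.
2. Abandon the pass, keeping the current R, as soon as its total number of trials and inspections would exceed 8mn|D|.

### B. Amplifying utility

Let $\mathcal G^{(r)}$ run 𝒢 independently r times from the partition into singletons and select the result of least error, as in [1]. It then runs 𝒢 once more, starting from the selected partition. The last run is there because selecting for low error can favor runs that missed violations. It may merge further blocks.

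**Theorem 3.** Assume uniform $B_\ell$ and a rule Merge as above. For every r ≥ 1 and 0 < σ < 1, the output R of $\mathcal G^{(r)}$ satisfies the following:

(a) R(D) is σ-kᵐ-anonymous with probability at least (1+σ)/2;

(b) for each ℓ, an independent $B_\ell$ violates R with overall probability at most 1 − σ.

Apart from Merge and error evaluations, the worst-case number of steps is

$$O\!\left(r\,m^2\,|D|\,|\mathbb I|\,(1-\sigma)^{-1}\ln\frac{2}{1-\sigma}\right).$$

*Proof:* Consider a pass from any fixed partition, at first without the abandonment rule, and let R′ be its result. Take one of its draws of size ℓ, and let Q be the partition just before that draw. The draw causes a merge with probability $E[p_\ell(Q)]$. This is at least $E[p_\ell(R')]$, since R′ is obtained from Q by merging. There are fewer than |𝕀| merges in all, so summing over the draws gives

$$n\sum_{\ell=1}^m E[p_\ell(R')]\le|\mathbb I|.$$

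By Markov's inequality, $\sum_\ell p_\ell(R')>\alpha/2$ with probability at most 1/4.

By Theorem 2, the pass makes at most 2mn|D| trials and inspections on average. The abandonment rule therefore interferes with probability at most 1/4. So, whatever happened before it, each pass ends with $\sum_\ell p_\ell\le\alpha/2$ with probability at least 1/2, and later merges preserve this inequality. After the h passes of the last run, it fails with probability at most $2^{-h}\le\alpha/2$. This proves (a). It also gives $E[p_\ell(R)]\le\alpha/2+\alpha/2$, which is (b).

For the running time, we maintain the record–block incidence matrix. Building it and joining its columns costs O(|D||𝕀|) per run. With this matrix, a support is computed in O(m|D|) steps. A pass computes at most mn supports and spends O(m²n|D|) steps on sampling. There are (r+1)h passes, and the bound follows. ∎

### C. Comparison to the original anonymization

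The algorithm 𝒜 of [1] merges after each violation. It moves to the next itemset size after more than γ consecutive non-violating draws, or when only one block remains. The algorithm $\mathcal A^{(r)}$ returns the best of r runs. Theorem 4 of [1] asserts that it achieves σ-kᵐ-anonymity in $O(rm^2|D||\mathbb I|\alpha^{-2}\ln(1/\alpha))$ steps. In the range σ ≥ 1/2 of [1], the bound of Theorem 3 is smaller by a factor of order 1/α.

The original assertion is false for unrestricted r, even with exactly uniform samples. Take Example 1, allow all partitions, and let the error be zero for the singleton partition and positive otherwise. One run leaves D unchanged with probability $3^{-\lfloor\gamma\rfloor-1}>0$. As r grows, $\mathcal A^{(r)}$ therefore returns D with probability tending to 1. The adversary's success probability tends to 2/3 > 1 − σ, and both readings of the guarantee fail.

For moderate parameters, the original algorithm is sound if its samples are independent and exactly uniform. A run starts at most |𝕀| + m streaks of draws: one for each size and one after each merge. A streak that starts with $p_\ell(R)>\alpha$ is completed with conditional probability at most $\sigma^\gamma$. If no such streak is completed, the output is σ-kᵐ-anonymous, because merging never increases $p_\ell$ and, by the assumption on Merge, nothing violates the one-block partition. Hence $\mathcal A^{(r)}$ fails with probability at most

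$$r(|\mathbb I|+m)\,\sigma^\gamma. \tag{4}$$

## VI. EVALUATION

Table I lists sufficient numbers of draws per itemset size for testing one fixed dataset. These figures come from the bounds above; we ran no experiments and make no claim about utility.

| σ | Used in [1] | Theorem 1, (a) and (b) | Remark 1, (b) only |
|---|---|---|---|
| 0.99 | 45,845 | 9,801 | 99 |
| 0.999 | 5,866,617 | 998,001 | 999 |

*Table I: Sufficient sample sizes.*

The experiments in [1] use r = 10, |𝕀| = 1303, m ≤ 11 and σ ≥ 0.99. Here αγ > σ²/α > 98, so (4) is below 10⁻³⁸. With uniform samples, the defect described in Section V-C is thus negligible at those parameters.

## VII. CONCLUSION

The sampling theorem for probabilistic kᵐ-anonymity follows from two elementary facts. Its threshold exceeds σ²/(1−σ)², and a sample with exactly one violation is rejected. Together they show that the probability of a violation and the probability of acceptance cannot both exceed 1 − σ. The algorithmic theorem needs a correction when many runs are compared. Under uniform background knowledge and the stated merging rule, counting merges proves it for a modified algorithm within the original time bound.
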